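\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Free}{\mathrm{Free}}
\newcommand{\restr}{\mathrm{restr}}
\newcommand{\Stoch}{\mathrm{Stoch}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\V}{\mathbf{V}}

\title{Causal Abstractions, Simply Characterized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{ED} asserts that one Causal Bayesian Network is an
interventionally consistent coarsening of another exactly when the two are
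related by an embedding of string diagrams and a deterministic natural
transformation. We show with two binary variables that this is false as stated,
however embeddings between the two graphs are defined. We give a short proof of
the corrected statement: categorical abstraction is equivalent to interventional
consistency together with a disjointness condition on the graphs. A correction
of this kind is due to \citet{LT26}. Our proof rests on one observation, that a
string diagram in which no variable has two sources is an intervention. It
works in every Markov category. The graph condition is the weakest possible,
and it holds for all graphical abstractions in the sense of Englberger and
Dhami, so for these the original equivalence is recovered.
\end{abstract}

\section{INTRODUCTION}

This paper gives a short proof of the relation between two definitions of causal
abstraction. The first, in the tradition of \citet{BH} and \citet{XB}, clusters
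low-level variables and their values, and asks that clustering commute with
interventions. The second, due to \citet{ED}, treats causal models as Markov
functors and asks for a deterministic natural transformation along an embedding
of string diagrams. Theorem~3.1 of \citet{ED}, their main result, asserts that
the two definitions agree for Causal Bayesian Networks (CBNs).

That statement cannot be proved as printed, because interventional consistency
does not imply that an embedding exists. \citet{LT26} have already observed that
the categorical definition, once repaired, describes a stronger
\emph{mechanism-level} notion, which they characterize by conditions on the
clustering. We add that no other choice of embeddings would save the statement
(Proposition~\ref{prop:nogo}). What we prove is therefore the exact corrected
equivalence (Theorem~\ref{thm:main}). The implication from categorical
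abstraction to consistency holds for all graphs. The converse holds precisely
for the clusterings that we call separated.

Our contribution is the argument. If no variable is produced twice in a diagram,
then there is only one way to wire it. An embedding cannot produce a variable
twice, as one sees by applying it to a single diagram, that of the joint
distribution. Hence it sends interventions to interventions, and naturality
becomes consistency. The only outside result we use is the standard description
of free Markov categories by string diagrams \citep{FL}. No result of \citet{ED}
or \citet{LT26} is assumed.

\section{STRING DIAGRAMS AND CAUSAL MODELS}

In this section, we fix notation and prove the one lemma that we need.

A \textbf{Markov category} \citep{Fritz} is a symmetric monoidal category whose
unit $I$ is terminal and whose objects carry commutative comonoids
$(\mathsf{copy},\mathsf{discard})$ compatible with $\otimes$. The main example
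is the category $\Stoch$ of measurable spaces and Markov kernels. A
\textbf{Markov functor} preserves all of this structure strictly. A morphism $f$
is \textbf{deterministic} if
$\mathsf{copy}\circ f=(f\otimes f)\circ\mathsf{copy}$.

\begin{definition}
For a finite DAG $G$ with nodes $\V^G$, let $\Free_G$ be the free Markov category
with one generating object $v$ and one box $m_v:\pa^G(v)\to v$ for each node $v$.
A \textbf{causal model} over $G$ is a Markov functor $F:\Free_G\to M$. It is a
\textbf{CBN} if $M=\Stoch$.
\end{definition}

We use the construction of $\Free_G$ by \citet[Definition~3.6 and Section~6]{FL}.
Objects are words of nodes. A \textbf{diagram} is a finite acyclic network of
boxes and of wires labelled by nodes. Each wire has exactly one \textbf{source},
which is either an input of the diagram or a box. It may be read any number of
times, by boxes or as an output. To \textbf{normalize} a diagram is to delete the
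boxes that have no directed path to an output. The morphisms of $\Free_G$ are the
normalized diagrams up to isomorphism, composed by gluing and normalizing. An
arbitrary diagram denotes the same morphism as its normalization.

By freeness, a Markov functor out of $\Free_G$ may be specified arbitrarily on
the generators, subject to their types. A Markov functor between two such free
categories acts by substituting a diagram for each box. We identify a set of
nodes with the tensor product of its elements, and suppress the symmetries that
reorder it.

\begin{definition}
Let $\restr(\Free_G)$ be the class of morphisms that have a diagram with no
repeated box. Equivalently, their normalized diagram has no repeated box.
\end{definition}

\begin{definition}\label{def:do}
For $A,B\subseteq\V^G$, form the diagram with inputs $A$, outputs $B$ and one box
$m_v$ for each $v\notin A$, in which all boxes and outputs read from the unique
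sources with the required labels. Its normalization is the \textbf{do-diagram}
$d_G(B|A):A\to B$. For a causal model $F$, put
\[
p^F(B|\Do(A)):=F(d_G(B|A)).
\]
\end{definition}

For a CBN this is the usual truncated factorization: the mechanisms of $A$ are
omitted, and the variables outside $B$ are integrated out. Note that
$m_v=d_G(\{v\}|\pa^G(v))$. The boxes of $d_G(B|A)$ are the $m_v$, each occurring
once, with $v$ in
\[
\an_G(B|A):=\{v:\text{some directed path from $v$ to $B$ contains no node of $A$}\},
\]
where paths of length zero are allowed.

\begin{lemma}\label{lem:source}
Let $A,B\subseteq\V^G$. A diagram $A\to B$ in which no two sources have the same
label denotes $d_G(B|A)$.
\end{lemma}

\begin{proof}
Go through the nodes in topological order, and whenever $v$ has no source, add a
box $m_v$ reading from the sources of its parents. No added box has a path to an
output, so the morphism is unchanged. Now every label has exactly one source,
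which forces the wiring to be that of Definition~\ref{def:do}.
\end{proof}

\begin{example}\label{ex:two}
It matters that inputs count as sources. Over the graph $u\to v$, both $m_v$ and
$m_v\circ m_u\circ\mathsf{discard}_u$ are morphisms $u\to v$ with no repeated box.
The second has two sources labelled $u$ and is not a do-diagram.
\end{example}

\section{Categorically Characterizing Causal Abstractions}

We now state the two definitions, prove the theorem, and show that its graph
condition cannot be removed.

\subsection{Natural transformations and interventional consistency}

Fix causal models $F_L:\Free_L\to M$ and $F_H:\Free_H\to M$. A
\textbf{clustering} $\pi$ assigns pairwise disjoint nonempty sets
$\pi X\subseteq\V^L$ to the nodes $X\in\V^H$. A \textbf{coarsening} $(\pi,\tau)$
is a clustering together with deterministic morphisms
$\tau_X:F_L(\pi X)\to F_H(X)$. For $A\subseteq\V^H$, write
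$\pi A=\bigcup_{X\in A}\pi X$ and $\tau_A=\bigotimes_{X\in A}\tau_X$.

The next two definitions are Definitions~3.1 and~3.3 of \citet{ED}, with the
coarsening made explicit. Appendix~\ref{app:conventions} explains how we read
their wording.

\begin{definition}\label{def:cat}
An \textbf{embedding along $\pi$} is a Markov functor $\iota:\Free_H\to\Free_L$
with $\iota X=\pi X$ that maps $\restr(\Free_H)$ into $\restr(\Free_L)$. A
coarsening $(\pi,\tau)$ is a \textbf{categorical abstraction} if, for some such
$\iota$, the $\tau_X$ extend to a natural transformation
$F_L\iota\Rightarrow F_H$ with deterministic components.
\end{definition}

\begin{definition}\label{def:consistent}
A coarsening $(\pi,\tau)$ is \textbf{consistent} if the following square commutes
for all $A,B\subseteq\V^H$:
\begin{equation}\label{eq:consistent}
\begin{tikzcd}[column sep=9em,row sep=large]
F_L(\pi A) \arrow[r,"{p^{F_L}(\pi B\mid\Do(\pi A))}"] \arrow[d,"\tau_A"']
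  & F_L(\pi B) \arrow[d,"\tau_B"] \\
F_H(A) \arrow[r,"{p^{F_H}(B\mid\Do(A))}"] & F_H(B)
\end{tikzcd}
\end{equation}
\end{definition}

For CBNs and measurable maps $\tau_X$, the square says that
\[
p^{F_L}\big(\tau_B^{-1}(E)\,|\,\Do(a)\big)=p^{F_H}\big(E\,|\,\Do(\tau_A(a))\big)
\]
for every low-level value $a$ and every high-level event $E$.

The two definitions differ by a condition on the graphs alone; compare
\citet[Theorem~51]{LT26}.

\begin{definition}\label{def:separated}
A clustering $\pi$ is \textbf{separated} if the sets
\[
\alpha(X):=\an_L\big(\pi X\,|\,\pi\,\pa^H(X)\big),\qquad X\in\V^H,
\]
are pairwise disjoint.
\end{definition}

In words, $\alpha(X)$ lists the low-level mechanisms needed to compute the
cluster of $X$ from the clusters of its parents, and no mechanism may be needed
twice.

\begin{theorem}\label{thm:main}
Let $F_L,F_H$ be causal models in any Markov category. A coarsening $(\pi,\tau)$
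is a categorical abstraction \textbf{if and only if} it is consistent and $\pi$
is separated.
\end{theorem}

\begin{proof}
\textbf{\textit{Sufficiency}}: Let $(\pi,\tau)$ be a categorical abstraction with
embedding $\iota$, and let $D_X$ be the normalized diagram of $\iota(m_X)$.
Substitute the $D_X$ into $d_H(\V^H|\emptyset)$. Every output of every $D_X$ is
an output of the result, so the result is already normalized. Since it lies in
$\restr(\Free_L)$,
\begin{equation}\label{eq:once}
\text{no box occurs twice in the whole family }(D_X)_{X\in\V^H}.
\end{equation}
Moreover, $D_X$ contains $m_v$ for each $v\in\pi X$, because the output $v$ needs
a source and is not among the inputs $\pi\,\pa^H(X)$.

Now substitute into any $d_H(B|A)$. This uses only the $D_X$ with $X\notin A$,
each at most once. By \eqref{eq:once}, the result repeats no box. It also has no
box $m_v$ with $v\in\pi A$, since those belong to the $D_X$ with $X\in A$. Its
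sources thus have distinct labels, and Lemma~\ref{lem:source} gives
\begin{equation}\label{eq:preserve}
\iota\big(d_H(B|A)\big)=d_L(\pi B|\pi A).
\end{equation}
In particular, the boxes of $D_X$ are indexed by $\alpha(X)$, so \eqref{eq:once}
says that $\pi$ is separated.

The component of the transformation at a set $A$ is $\tau_A$. Indeed, naturality
at the projections $A\to X$ shows that the two have the same marginals, and a
deterministic morphism with marginals $f_1,\dots,f_n$ equals
$(f_1\otimes\dots\otimes f_n)\circ\mathsf{copy}$. By \eqref{eq:preserve}, the
naturality square at $d_H(B|A)$ is therefore \eqref{eq:consistent}.

\medskip
\textbf{\textit{Necessity}}: Let $(\pi,\tau)$ be consistent and $\pi$ separated.
Define $\iota$ on generators by
\[
\iota X:=\pi X,\qquad \iota(m_X):=d_L\big(\pi X\,|\,\pi\,\pa^H(X)\big).
\]
The boxes of these diagrams are indexed by the disjoint sets $\alpha(X)$.
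Substituting them into a diagram with no repeated box thus repeats no box, so
$\iota$ is an embedding.

Extend $\tau$ to all words by tensor products, which are again deterministic.
Naturality at $m_X$ is \eqref{eq:consistent} with $A=\pa^H(X)$ and $B=\{X\}$.
Naturality at copying is determinism, and at discarding and swapping it is
automatic. These morphisms generate $\Free_H$ under $\circ$ and $\otimes$, and
both operations preserve naturality squares.
\end{proof}

Equation~\eqref{eq:preserve} also shows that an embedding along $\pi$ is unique.
It maps the do-diagrams of $H$ bijectively onto the do-diagrams of $L$ between
unions of clusters.

\subsection{Graphical abstractions}

\citet[Definition~3.2]{ED} call $H$ a \textbf{graphical abstraction} of $L$ if it
is reached from $L$ through a sequence of DAGs by two kinds of step. One merges
two nodes into a node that inherits their edges to and from the other nodes. The
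other deletes a node with at most one child, and joins its parents to that child
if there is one. In the induced clustering, $\pi X$ consists of the nodes of $L$
that were merged into $X$.

\begin{proposition}\label{prop:graphical}
The clustering induced by a graphical abstraction is separated.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:graphical}.
\end{proof}

Theorem~\ref{thm:main} now gives the original equivalence on these graphs, and
determines exactly how far it extends.

\begin{corollary}\label{cor:sharp}
Fix $L$, $H$ and $\pi$. Definitions~\ref{def:cat} and~\ref{def:consistent} agree
for all CBNs $F_L,F_H$ and all $\tau$ if and only if $\pi$ is separated. In
particular, they agree for every graphical abstraction with its induced
clustering.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to find a consistent coarsening for every
$\pi$. Let each node of $L$ be a fair bit that ignores its parents. Let each node
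$X$ of $H$ ignore its parents and be uniform on $\{0,1\}^{\pi X}$, and take
$\tau_X=\mathrm{id}$.
\end{proof}

\subsection{The unconditional equivalence is false}

One might hope to avoid the graph condition by allowing a different coarsening on
each side of the equivalence, or by changing the meaning of ``embedding''.
Neither helps.

Let $L$ be $u\to v$, let $H$ consist of two isolated nodes $X,Y$, and let all
domains be $\{0,1\}$. In $F_H$, both nodes are fair bits. In the low-level model
$F^t$, the node $u$ is a fair bit, and $v$ copies $u$ with probability $t$ and
flips it otherwise.

\begin{proposition}\label{prop:nogo}
There is a consistent coarsening from $F^{1/2}$ to $F_H$, and none from $F^{2/3}$
to $F_H$. However, for every Markov functor $\iota:\Free_H\to\Free_L$, the
existence of a deterministic natural transformation $F^t\iota\Rightarrow F_H$
does not depend on $t$. Hence, whichever functors $\Free_H\to\Free_L$ count as
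embeddings, Theorem~3.1 of \citet{ED} fails for one of these two models.
\end{proposition}

\begin{proof}
Up to exchanging $X$ and $Y$, the only clustering is $\pi X=\{u\}$,
$\pi Y=\{v\}$. For $t=1/2$, the node $v$ ignores $u$, so $\tau=\mathrm{id}$ is
consistent. For $t=2/3$, consistency at $A=\{X\}$, $B=\{Y\}$ would require a
function $\tau_Y$ that turns a bit with probabilities $(2/3,1/3)$ into a fair
one. There is no such function.

Now fix $\iota$. If $\iota X$ or $\iota Y$ is the empty word, no transformation
exists, since a fair bit is not deterministic. Otherwise, let $\tau_X$ and
$\tau_Y$ project onto the first coordinate. The diagrams $\iota(m_X)$ and
$\iota(m_Y)$ have no inputs, so under every $F^t$ each of their wires carries a
fair bit. Naturality therefore holds at $m_X$ and $m_Y$, and hence everywhere, as
in the proof of Theorem~\ref{thm:main}.
\end{proof}

With Definition~\ref{def:cat}, the failure occurs at $t=1/2$, because
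$\alpha(X)=\{u\}$ meets $\alpha(Y)=\{u,v\}$. Assuming that $F_L$ is faithful to
its graph does not remove the problem. Let $v$ be a pair consisting of a fresh
fair bit and a noisy copy of $u$, and let $\tau_Y$ keep the first entry. Then $u$
and $v$ are dependent, the coarsening is consistent, and there is still no
embedding.

\section{Relating Prior Perspectives}

We now compare the theorem and its proof with earlier work.

\subsection{The original argument}

Both directions of the proof in \citet{ED} invoke their Proposition~2.1,
according to which $\restr(\Free_G)$ has just one morphism between any two sets
of nodes. Example~\ref{ex:two} shows that it can have more, so
\eqref{eq:preserve} requires an argument. Lemma~\ref{lem:source} is the valid
uniqueness statement, and \eqref{eq:once} is what makes it applicable. Their
proof of necessity infers the existence of an embedding from equalities of
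distributions. This is the step that fails for $F^{1/2}$.

\subsection{Mechanism-level abstractions}

The closest work is that of \citet{LT26}. They develop abstractions between
categories of queries, refine these to component-level abstractions, and
determine when a constructive abstraction extends to the mechanism level (their
Theorem~51). Their Appendix~C.1 connects this to \citet{ED}. The distinction
between the two notions and its characterization by a condition on the clusters
are theirs, and we claim no priority for Definition~\ref{def:separated} or for
the statement of Theorem~\ref{thm:main}. They also treat open models and cd- and
Cartesian categories, which we do not.

Our route needs no category of queries and no intermediate notion of
abstraction. Preservation of interventions is derived from the requirement that
boxes are not repeated, for all $A$ and $B$ at once. This comparison concerns
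the structure of the two approaches; we have not made a line-by-line comparison
with their proof of Theorem~51.

\subsection{Network diagrams and Cluster-DAGs}

Lemma~\ref{lem:source} is a form of the familiar correspondence between DAGs and
string diagrams with one mechanism per variable \citep{JKZ,FK,LT23}. Diagrams
that expose every wire as an output, such as $d_H(\V^H|\emptyset)$, are the pure
blooms of \citet{FL}.

If the clusters cover $\V^L$, then $\pi$ is separated exactly when
$\alpha(X)=\pi X$ for all $X$. This says that every edge of $L$ between different
clusters gives an edge of $H$. In that case, separation means that $H$ contains
the Cluster-DAG of \citet{Anand}.

\section{Conclusion}

Categorical abstraction is interventional consistency along a separated
clustering. The proof needs only the fact that a diagram with at most one source
per variable is a do-diagram. The equivalence asserted by \citet{ED} is false
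without separation, and it holds on all of their graphical abstractions, in
every Markov category.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\noindent Nothing below is used in the proof of Theorem~\ref{thm:main}.

\section{DEFERRED PROOF}

\subsection{Proof of Proposition~\ref{prop:graphical}}\label{app:graphical}

\begin{proof}
Along the sequence of steps, we maintain pairwise disjoint sets
$\beta(X)\subseteq\V^L$ with $\pi X\subseteq\beta(X)$ and
\[
\pa^L(v)\subseteq\beta(X)\cup\pi\,\pa^H(X)\qquad\text{for all }v\in\beta(X).
\]
Following a path that avoids $\pi\,\pa^H(X)$ backwards from $\pi X$ then shows
$\alpha(X)\subseteq\beta(X)$, which proves separation. Initially $H=L$ and
$\beta(X)=\pi X=\{X\}$.
\begin{itemize}
\item If $X$ and $Y$ merge into $Z$, put $\beta(Z)=\beta(X)\cup\beta(Y)$. Each
former parent of $X$ or $Y$ is either a parent of $Z$ or one of $X,Y$, whose
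clusters lie in $\beta(Z)$. For every other node $W$, the set $\pi\,\pa^H(W)$ can
only grow.
\item If $X$ is deleted and has no child, drop $\beta(X)$. If it has the single
child $Y$, add $\beta(X)$ to $\beta(Y)$. The cluster of the lost parent $X$ now
lies in $\beta(Y)$, and the parents of $X$ have become parents of $Y$. No other
node changes its parents.
\end{itemize}
Both steps preserve disjointness and the two inclusions.
\end{proof}

\section{READING THE ORIGINAL DEFINITIONS}\label{app:conventions}

Four points in Definitions~3.1 and~3.3 of \citet{ED} need to be made precise.
The counterexample in Proposition~\ref{prop:nogo} applies however they are
settled.

\paragraph{Sets of nodes.}
Their Definition~3.3 speaks of all interventional distributions but writes
$A,B\in\V^H$. We let $A$ and $B$ be sets of nodes, so our sufficiency statement
includes the one for single nodes. With single nodes only, necessity fails even
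when $L=H$ has one node: a fair bit would be a consistent coarsening of a biased
bit.

\paragraph{Surjectivity.}
Their Definition~3.3 takes high-level domains to be partitions, so each $\tau_X$
is surjective. Theorem~\ref{thm:main} holds for each fixed $\tau$, and hence also
with surjectivity required on both sides. Surjectivity does not follow from
naturality. For one-node models, the inclusion $\{0\}\to\{0,1\}$ is natural when
both distributions are concentrated at $0$.

\paragraph{Disjoint clusters.}
Their proof treats the objects $\iota X$ as the clusters of Definition~3.3, and
we have made this part of the definition of an embedding. Without it, sufficiency
fails. For $L:u\to v$ and $H:X\to Y$, put
\[
\iota X=u,\quad \iota Y=u\otimes v,\quad \iota(m_X)=m_u,\quad
\iota(m_Y)=d_L(\{u,v\}|\{u\}).
\]
This functor maps $\restr(\Free_H)$ into $\restr(\Free_L)$, and the identity is a
natural transformation from $F_L\iota$ to $F_H:=F_L\iota$. If $u$ and $v$ are
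binary, then $F_H$ has eight joint values. These cannot arise from partitioning
the domains of disjoint clusters of two bits.

\paragraph{Injectivity.}
The class $\restr(\Free_G)$ is not closed under composition: for a root $u$,
consider $(\mathrm{id}_u\otimes m_u)\circ m_u$. We therefore read ``embeds'' as
``maps into''. Bijectivity on the do-diagrams between unions of clusters then
follows from \eqref{eq:preserve}. A stronger reading requires no new argument.
Since an embedding along $\pi$ is unique, Theorem~\ref{thm:main} holds for any
narrower class of embeddings, with ``$\pi$ is separated'' replaced by ``that
class contains an embedding along $\pi$''.

\end{document}
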